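# The Last Iterate of the Stochastic Heavy Ball Method: Sharp Rates Without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loizou and Richtárik proved that the stochastic heavy ball method converges linearly on consistent linear systems. Their rate and their range of momentum parameters both degenerate with the smallest positive eigenvalue of the Hessian. We prove that the expected loss of the last iterate is at most $O(1/k)$ times a geometric factor, with a constant independent of the data. With one sample per step, this holds exactly when the stepsize $\omega$ and the momentum $\beta$ satisfy $\omega+2\beta<2$. We determine the worst-case constant up to absolute factors. Near the boundary of this region it grows like the power $-3/2$ of the relative margin. For mini-batches of size $\tau$, the best fixed parameters improve the worst-case constant of SGD by a factor of order exactly $\tau^{1/3}$.

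## 1 Introduction

Let $\mathbf Ax=b$ be a consistent linear system with $\mathbf A\in\mathbb R^{m\times d}$, and let $\mathcal D$ be a distribution over matrices $\mathbf S$ with $m$ rows. We consider the stochastic reformulation of Richtárik and Takáč [3]:

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{\mathbf S\sim\mathcal D}[f_{\mathbf S}(x)],\qquad f_{\mathbf S}(x):=\tfrac12\|\mathbf Ax-b\|_{\mathbf H}^2,\qquad \mathbf H:=\mathbf S(\mathbf S^\top\mathbf A\mathbf A^\top\mathbf S)^\dagger\mathbf S^\top. \tag{1}$$

The matrix $Z:=\mathbf A^\top\mathbf H\mathbf A$ is an orthogonal projector, so the Hessian $W:=\mathbb E[Z]$ has its eigenvalues in $[0,1]$. We assume $W\ne0$ and write $\lambda_{\max}$ and $\lambda_{\min}^+$ for its largest and smallest positive eigenvalues. Throughout, $x_*$ is the projection of $x_0$ onto the set of minimizers of $f$. The reformulation is called *exact* if this set is $\{x:\mathbf Ax=b\}$. We do not assume exactness.

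The stochastic heavy ball method (SHB) adds Polyak's momentum [4] to stochastic gradient descent (SGD):

$$\boxed{x_{k+1}=x_k-\frac\omega\tau\sum_{i=1}^\tau\nabla f_{\mathbf S_{k,i}}(x_k)+\beta(x_k-x_{k-1})}\tag{2}$$

The $\mathbf S_{k,i}$ are independent samples from $\mathcal D$. We label the starting points $x_{-1},x_0$, so that $k$ counts the steps taken.

Loizou and Richtárik [1, 2] analyzed the case $\tau=1$, $x_{-1}=x_0$. Their main theorem assumes exactness, $0<\omega<2$, and

$$4\beta+4\beta^2+\omega\beta(\lambda_{\max}-\lambda^+_{\min})<\omega(2-\omega)\lambda^+_{\min}.$$

For an explicit $q$ with $1-\omega(2-\omega)\lambda_{\min}^+\le q<1$, it gives

$$\mathbb E\|x_k-x_*\|^2\le2q^k\|x_0-x_*\|^2,\qquad \mathbb E f(x_k)\le\lambda_{\max}q^k\|x_0-x_*\|^2.\tag{3}$$

This requires $\beta<\lambda^+_{\min}/4$, and it certifies no substantial progress until $k$ is of order $1/\lambda_{\min}^+$. They also obtained a bound free of $\lambda_{\min}^+$, valid whenever $\omega+2\beta<2$, but only for the Cesàro average $\hat x_k$:

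$$\mathbb E f(\hat x_k)\le\frac{(1-\beta)^2\|x_0-x_*\|^2+2\omega\beta f(x_0)}{2\omega(2-2\beta-\omega)k}.\tag{4}$$

### 1.1 Contributions

- **Last iterate.** Theorem 1 bounds $\mathbb Ef(x_k)$ by the product of a $1/k$ term like (4) and a geometric factor. It covers the whole region $\omega+2\beta<2$, every distribution $\mathcal D$, and mini-batches.
- **The same rate with a smaller prefactor.** Corollary 2 keeps the rate $q$ in (3) and replaces $\lambda_{\max}$ by a quantity of order $1/k+\lambda_{\min}^+$.
- **Matching lower bound.** Theorem 3 identifies the worst-case constant in front of $1/k$. Near the boundary of the region, the last iterate is worse than the Cesàro average by an unbounded factor.
- **The gain from momentum.** Corollary 4 shows that fixed momentum improves the worst-case constant of mini-batch SGD by a factor $\Theta(\tau^{1/3})$.

### 1.2 Related Work

*Linear rates.* Kidambi et al. [5] gave instances on which single-sample SHB does not accelerate SGD. Bollapragada, Chen and Ward [6] proved acceleration for large batches. Garg and Dereziński [7] proved, for tuned momentum and any batch size, a mean-square bound of order $k^3(1-c\min\{\tau\lambda_{\min}^+,(\lambda_{\min}^+)^{1/2}\})^k$. These upper bounds become vacuous as $\lambda_{\min}^+\to0$.

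*The last iterate without momentum.* After partial results in [8, 9, 10], Dereziński and Dong [11] obtained the rate $O(1/k)$, free of the spectrum, for randomized Kaczmarz and noiseless least squares. Schliserman and Koren [12] extended it to all $\omega<2$. For general smooth convex losses they proved $\tilde O(1/(\omega(2-\omega)^3k))$. These two papers are the closest to ours, and the order $1/k$ for $\beta=0$ is due to them. We know of no earlier determination of the exact power of $2-\omega$.

*The last iterate with momentum.* Sebbouh, Gower and Defazio [13] bound the last iterate of SHB using momentum parameters that tend to one. For constant parameters, precise results are known under distributional models [14, 15]. To our knowledge, no $O(1/k)$ bound valid for all $\mathcal D$ was known for constant $\beta>0$.

*Techniques.* The renewal equation for second moments is standard; see [14, 15]. Bounding coefficients by continuing a generating function beyond the unit circle is also classical [16], and it underlies the theory of Ritt operators. The step specific to this paper is a contour on which the first-order change in the noise gain cancels, uniformly in $\beta$ (Lemma 7).

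## 2 Convergence Results

Below, $C$ and $c$ are positive absolute constants, which may change from line to line. We have not optimized them. The proofs are in the appendices.

### 2.1 Last iterate: simultaneous linear and sublinear rate

**Theorem 1.** *Let $0\le\beta<1$, $0<\omega<2\min\{\tau(1-\beta),1\}$ and $x_0-x_{-1}\in{\rm Range}(W)$. Define*

$$\delta:=1-\frac{\omega}{2\min\{\tau(1-\beta),1\}},\qquad \rho:=\min\Big\{1-\beta,\ \frac{\omega\lambda_{\min}^+}{1-\beta}\Big\},$$

$$\mathcal E:=(1-\beta)^2\|x_0-x_*\|^2+2\omega\beta f(x_0)+\beta\|x_0-x_{-1}\|^2.$$

*Then for all $k\ge1$,*

$$\mathbb Ef(x_k)\le\frac{C\,\mathcal E}{\omega(1-\beta)\,\delta^{3/2}}\cdot\frac{e^{-c\delta\rho k}}{k},\qquad \mathbb E\|x_k-x_*\|^2\le\frac{C\,\mathcal E}{(1-\beta)^2\,\delta^{1/2}}\,e^{-c\delta\rho k}.\tag{5}$$

*The part of the loss caused by sampling satisfies*

$$\mathbb Ef(x_k)-f(\mathbb Ex_k)\le\frac{C\,\mathcal E}{\tau(1-\beta)^2\,\delta^{3/2}}\cdot\frac{e^{-c\delta\rho k}}{k}.\tag{6}$$

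**Remark 1.** For $\tau=1$ the hypothesis is $\omega+2\beta<2$. If also $x_{-1}=x_0$, the right side of (4) equals $\mathcal E/(4\omega(1-\beta)\delta k)$. So the last iterate satisfies the Cesàro bound multiplied by $C\delta^{-1/2}e^{-c\delta\rho k}$.

**Remark 2.** The choice $\omega=1$, $1-\beta=\max\{1/\tau,(\lambda_{\min}^+)^{1/2}\}$ gives the accelerated exponent of [7]. The new feature of (5) is the factor $1/k$, which survives as $\lambda_{\min}^+\to0$.

The constant $c$ loses part of the exponent. The next result avoids this loss whenever a linear rate is known.

**Corollary 2.** *In the setting of Theorem 1, suppose that $\mathbb E\|x_k-x_*\|^2\le Kq^k$ for all $k\ge-1$, where $\frac12\le q<1$. Then for all $k\ge1$,*

$$\mathbb Ef(x_k)\le\frac{CK}{\omega(1-\beta)\delta^{3/2}}\Big(\frac1k+1-q\Big)q^k.$$

**Remark 3.** The hypotheses of (3) imply $\omega+2\beta<2$ and $\beta<1/4$. Under them, and with the same $q$, we obtain

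$$\mathbb Ef(x_k)\le C\delta^{-3/2}\Big(\frac1{\omega k}+\lambda_{\min}^+\Big)q^k\|x_0-x_*\|^2 .$$

(If $q<1/2$, then $\lambda_{\min}^+>1/2$ and this follows directly from (3).)

### 2.2 Worst case: matching lower bound

Fix $\omega,\beta,\tau$. Let $R_k$ be the supremum of $\mathbb Ef(x_k)/\|x_0-x_*\|^2$ over all problems (1), of all dimensions, and all starting points $x_{-1}=x_0\neq x_*$. Put

$$p:=\frac{\omega}{2\tau(1-\beta)},\qquad \Lambda(t):=\frac{1-\beta}{\omega}+\frac{1}{\tau\,t^{3/2}}\Big(1+\frac{\omega\beta}{(1-\beta)^2}\Big).$$

**Theorem 3.** *Let $\omega>0$ and $0\le\beta<1$.*

*(i) If $p\ge1$ or $\omega\ge2(1+\beta)$, then $kR_k\to\infty$. Otherwise $\liminf_k kR_k\ge c\,\Lambda(1-p)$.*

*(ii) For the parameters allowed in Theorem 1, $\limsup_k kR_k\le C\,\Lambda(\delta)$.*

**Remark 4.** The bounds agree up to absolute factors if $\tau(1-\beta)\le1$, since then $\delta=1-p$. They also agree whenever $p<1$ and $\omega\le1$. In particular, they settle the case $\tau=1$ for all parameters. For single-sample SGD the worst-case loss has order

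$$\frac{1}{\omega(2-\omega)^{3/2}\,k}.$$

The factor $\delta^{-1/2}$ in Remark 1 therefore cannot be removed. We do not claim sharpness when $\tau(1-\beta)>1$ and $\omega$ is close to $2$ or larger.

### 2.3 Mini-batches: cube-root acceleration

**Corollary 4.** *Every fixed pair $\omega>0$, $\beta\in[0,1)$ satisfies $\liminf_k kR_k\ge c\tau^{-1/3}$. The pair $\omega=1$, $\beta=1-\tau^{-1/3}$ satisfies $\limsup_kkR_k\le C\tau^{-1/3}$. For $\beta=0$ one has $\liminf_k kR_k\ge c$ for all $\omega$ and $\tau$.*

**Remark 5.** With a spectral gap, the gain from momentum is linear in $\tau$ up to saturation [7]. The smaller gain here comes from the term $f(x_0)$ in $\mathcal E$: early oscillations inject sampling noise into slowly decaying directions.

A warm start removes this effect. After $\tau^2$ steps with $\omega=1$, $\beta=0$, the distance to $x_*$ has not increased, and by (5) the expected loss is at most $C\|x_0-x_*\|^2/\tau^2$. Restart there from rest with $\omega=1$, $\beta=1-1/\tau$. By (5), the expected loss after $k$ further steps is at most $C\|x_0-x_*\|^2/(\tau k)$.

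## 3 Example: Randomized Kaczmarz with Momentum

Let $\tau=\omega=1$ and $x_{-1}=x_0$. Let $\mathbf S$ be the $i$th coordinate vector with probability $\|\mathbf A_{i:}\|^2/\|\mathbf A\|_F^2$. This is the method tested numerically in [1], and here $f(x)=\|\mathbf Ax-b\|^2/(2\|\mathbf A\|_F^2)$. Since ${\rm tr}\,W=1$, the bound (3) needs $\beta<1/(4\,{\rm rank}\,\mathbf A)$. Theorem 1 gives, for every $\beta<1/2$ and every consistent system,

$$\mathbb E\|\mathbf Ax_k-b\|^2\le\frac{C\,\|\mathbf A\|_F^2\,\|x_0-x_*\|^2}{(1-2\beta)^{3/2}\,k}.$$

## Appendix A. Technical Lemmas

Write $\varepsilon:=1-\beta$, $e_k:=x_k-x_*$, and $[v]:=\min\{|v|,\varepsilon\}$ for real $v$. Almost surely ${\rm Null}(W)\subseteq{\rm Null}(Z)$. Hence $\nabla f_{\mathbf S}(x)=Z(x-x_*)$, $f(x)=\frac12\|x-x_*\|_W^2$, and every $e_k$ lies in ${\rm Range}(W)$. We restrict all matrices to this subspace, on which $W\succ0$.

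### A.1 Second moments

Let $N_k$ be the average of the $\tau$ projectors used at step $k$, minus $W$. The $N_k$ are independent copies of a symmetric random matrix $N$ with $\mathbb EN=0$ and $\mathbb EN^2=(W-W^2)/\tau$. The method reads

$$e_{k+1}=((1+\beta)I-\omega W)e_k-\beta e_{k-1}-\omega N_ke_k.$$

Define polynomials in $\lambda$ by $h_0=0$, $h_1=1$ and $h_{s+1}=(1+\beta-\omega\lambda)h_s-\beta h_{s-1}$. Put $m_s:=h_{s+1}-\beta h_s$. Then $e_k=\bar e_k+\tilde e_k$, where

$$\bar e_k:=\mathbb Ee_k=h_{k+1}(W)e_0-\beta h_k(W)e_{-1},\qquad \tilde e_k=-\omega\sum_{j=0}^{k-1}h_{k-j}(W)N_je_j.$$

Let $\Phi(X):=\omega^2\mathbb E[NXN]$ and $\Gamma_k:=\Phi(\mathbb E[e_ke_k^\top])$. The vectors $\omega N_je_j$ are martingale differences with covariances $\Gamma_j$. Therefore

$$\mathbb E[\tilde e_k\tilde e_k^\top]=\sum_{j<k}h_{k-j}(W)\Gamma_jh_{k-j}(W),\qquad \Gamma_k=\Phi\big(\bar e_k\bar e_k^\top+\mathbb E[\tilde e_k\tilde e_k^\top]\big).\tag{7}$$

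### A.2 The scalar recursion

Suppose $a:=\omega\lambda\in(0,2(1+\beta))$. The roots $r_1,r_2$ of $r^2-(1+\beta-a)r+\beta$ then lie in the open unit disc. Order them so that $|r_1|\ge|r_2|$, and define

$$g:=1-\frac a{2(1+\beta)},\qquad \gamma:=1-|r_1|,\qquad \Delta(v):=\min_{j}|1-r_je^{iv}|,\qquad J:=\sum_{s\ge0}h_s^2,$$

$$L(x,x'):=(x-\beta x')^2+\frac{2\beta a}{1+\beta}\,xx'.$$

All of these depend on $\lambda$. Evaluating the polynomial at $\pm1$ gives

$$(1-r_1)(1-r_2)=a,\qquad(1+r_1)(1+r_2)=2(1+\beta)g.\tag{8}$$

With $t:=1-a/(1+\beta)\in(-1,1)$ we have

$$L=(x-t\beta x')^2+(1-t^2)\beta^2x'^2=(tx-\beta x')^2+(1-t^2)x^2,\qquad 1-t^2=\frac{2ag}{1+\beta}.\tag{9}$$

**Lemma 5.**

*(i) We have $J=1/(2\varepsilon ag)$, and*

$$L\big((1+\beta-a)x-\beta x',\,x\big)=L(x,x')-\frac{x^2}J,\qquad \sum_{s\ge0}(xh_{s+1}-\beta x'h_s)^2=J\,L(x,x').$$

*(ii) We have $\frac12\min\{a/\varepsilon,g\varepsilon\}\le\gamma\le\varepsilon$. For $|v|\le\pi$,*

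$$\Delta(v)\ge\tfrac12[\sin v],\qquad \Delta(v)\ge\frac g\pi\max\{[a/\varepsilon],[v]\}.$$

*(iii) $h_s^2\le CJ\gamma e^{-\gamma s}$.*

*(iv) If $a<2$, then $\beta aJ\le1/\varepsilon$ and $m_s^2\le Ce^{-\gamma s}$.*

*Proof.* (i) By the first form in (9), the value of $L$ after one step is $(tx-\beta x')^2+(1-t^2)\beta^2x^2$. By the second form, this equals $L(x,x')-2\varepsilon ag\,x^2$. Sum this identity along the trajectory, which tends to zero. The case $(x,x')=(1,0)$ identifies $J$.

(ii) Since $|r_1|\ge\sqrt\beta$, we have $\gamma\le\varepsilon$. For nonreal roots, $\Delta\ge\gamma=1-\sqrt\beta\ge\varepsilon/2$, which gives all the claims. For real roots, $|1-r_je^{iv}|\ge|\sin v|$, and there are two cases.

- If the roots are nonnegative, then $r_2\ge\beta$, so $\Delta\ge\gamma\ge a/\varepsilon$ by (8). Also $|1-r_je^{iv}|\ge|\sin(v/2)|\ge|v|/\pi$.
- If they are nonpositive, then $\Delta\ge\gamma\ge2g$ by (8).

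(iii) By (i) and (8), $1/J\le\varepsilon(1-r_1^2)(1-r_2^2)$. For nonreal roots $\sqrt\beta e^{\pm i\vartheta}$,

$$h_s=\beta^{(s-1)/2}\frac{\sin s\vartheta}{\sin\vartheta},\qquad (1-r_1^2)(1-r_2^2)=\varepsilon^2+4\beta\sin^2\vartheta.$$

Thus $h_s^2/J\le\varepsilon\beta^{s-1}(\varepsilon^2s^2+4)$ for $s\geq1$. This suffices because $\varepsilon\le2\gamma$ and $\beta\le e^{-2\gamma}$.

For real roots put $\bar r:=1-\gamma/2$. Then

$$|h_s|\le\sum_{j<s}\bar r^{\,s-1-j}|r_2|^j\le\frac{\bar r^{\,s}}{\bar r-|r_2|}\le\frac{2\bar r^{\,s}}{1-|r_2|}.$$

Since $\varepsilon\le1-r_2^2$, we also have $1/J\le8\gamma(1-|r_2|)^2$. Together these give the claim.

(iv) If $a<2$, then $g\ge\beta/(1+\beta)$, which gives the first claim. Next, $m_s=r_1^s+r_2(1-r_1)h_s$. In each of the three root configurations $|1-r_1|\le2|1-r_2|$, so $|r_2(1-r_1)|^2\le2\beta a$ by (8). Now use (iii) and $\gamma\le\varepsilon$. ∎

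In the rest of Appendix A and in Appendix B, the hypotheses of Theorem 1 hold and $\lambda$ ranges over the eigenvalues of $W$. Both $p$ and $\omega/(2(1+\beta))$ are at most $1-\delta$. Hence $g\ge\delta+p(1-\lambda)$ and $g\ge1-\lambda$. Setting $\sigma:=\delta/g\in[\delta,1]$, we obtain

$$\frac{\omega^2\lambda(1-\lambda)}\tau J=\frac{p(1-\lambda)}g\le\min\{p,1-\sigma\},\qquad \lambda J=\frac{\sigma}{2\varepsilon\omega\delta},\qquad \gamma\ge\frac{\delta\rho}2.\tag{10}$$

### A.3 A bound uniform in time

Let $V_k:=\mathbb E\|\tilde e_k\|_W^2=2\big(\mathbb Ef(x_k)-f(\mathbb Ex_k)\big)$.

**Lemma 6.** *For all $k\ge0$, $\ \mathbb E\|e_k\|^2\le8\mathcal E/\varepsilon^2$ and $V_k\le32\,p\,\mathcal E/\omega$.*

*Proof.* Extend $L$ to vectors by summing over an orthonormal eigenbasis of $W$. For scalars, $a<2$ gives $L(x,x')\le2\varepsilon^2x^2+3\beta ax^2+4\beta(x-x')^2$. Hence

$$L(e_0,e_{-1})\le4\mathcal E.\tag{11}$$

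Put $Q:=J(W)^{-1}$ and $\ell_k:=\mathbb EL(\tilde e_k,\tilde e_{k-1})$, so that $\ell_0=0$. Lemma 5(i) and (10) give

$$\ell_{k+1}=\ell_k-\mathbb E\|\tilde e_k\|_Q^2+{\rm tr}\,\Gamma_k,\qquad {\rm tr}\,\Gamma_k\le p\|\bar e_k\|_Q^2+p\,\mathbb E\|\tilde e_k\|_Q^2.$$

Therefore $\ell_k\le p\sum_{j\ge0}\|\bar e_j\|_Q^2=pL(e_0,e_{-1})\le4p\mathcal E$. Lemma 5(i) also gives $L(\bar e_k,\bar e_{k-1})\le4\mathcal E$.

The first form in (9) yields $\|x\|\le L(x,x')^{1/2}+\beta\|x'\|$. By induction and Minkowski's inequality, $\|\bar e_k\|^2\le4\mathcal E/\varepsilon^2$ and $\mathbb E\|\tilde e_k\|^2\le4p\mathcal E/\varepsilon^2$. This proves the first claim, and also the second when $\beta\le1/2$. When $\beta>1/2$ we have $g\ge1/3$, and the second form in (9) gives $\omega V_k\le3\ell_k$. ∎

### A.4 The contour

Let $D_\lambda(u):=e^{-u}(1-r_1e^u)(1-r_2e^u)$, so that $\sum_sh_se^{su}=1/D_\lambda(u)$ for ${\rm Re}\,u\le0$. For $\kappa\in(0,1/16]$ define

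$$\theta:=\sqrt{\kappa\delta},\qquad \xi_*(\varphi):=\theta^2\rho+\min\{\theta|\varphi|,\theta^2\varepsilon\},$$

$$\Omega:=\{\xi+i\varphi:\ |\varphi|\le\pi,\ 0\le\xi\le\xi_*(\varphi)\}.$$

The slope $\theta$ has order $\sqrt\delta$, which is the source of the exponent $3/2$.

**Lemma 7.** *There is an absolute constant $\kappa$ with the following property. For each $w=\xi+i\varphi\in\Omega$ there is a smooth $2\pi$-periodic real function $y$, with $|y|\le\varepsilon$, such that the curve $u(v):=y(v)+iv$ satisfies, for every eigenvalue $\lambda$:*

*(a) $u(v)+u(\varphi-v)=w$;*

*(b) $D_\lambda(u(v)-T)\ne0$ for all $T\ge0$;*

*(c) $|u'(v)|\,|D_\lambda(u(v))|^{-2}\le2|D_\lambda(iv)|^{-2}$;*

*(d) $\frac1{2\pi}\int_{-\pi}^\pi|u'(v)|\,|D_\lambda(u(v))|^{-2}\,dv\le(1+\sigma/2)J$.*

*Proof.* The constants in this proof do not depend on $\kappa$.

*Construction.* Let $\chi(v):=\varepsilon\tanh(\varepsilon^{-1}\sin v)$. This function is odd, with $|\chi|\le\varepsilon$, $|\chi'|\le1$ and $|\chi''|\le2/\varepsilon$. For $|v|\le\pi/2$ it satisfies $|\chi(v)|\ge c[v]$.

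Put $\alpha:=\varphi/2$, $\xi_0:=\min\{\xi,\theta^2\rho\}$ and $\nu:=(\xi-\xi_0)/(2\chi(\alpha))$, with $\nu:=0$ if $\varphi=0$. The definition of $\Omega$ gives

$$|\nu|\le C\theta,\qquad |\nu|\,[\alpha]\le C\theta^2\varepsilon.$$

Define

$$y(v):=\xi_0/2+\nu\big(\chi(\alpha)+\chi(v-\alpha)\big).$$

Then (a) holds, and $|y'|\le C\theta$. By periodicity it suffices to consider $|v|\le\pi$ below.

*The odd part.* The odd part $y_o$ of $y$ is $|\nu|$-Lipschitz, is bounded by $|\nu|\varepsilon$, and vanishes at $0$ and $\pm\pi$. By Lemma 5(ii),

$$|y_o(v)|\le C\theta[\sin v]\le C\theta\,\Delta(v).$$

*The even part.* The even part is $y_e(v)=\xi_0/2+\frac\nu2(B(v)+B(-v))$, where

$$B(v):=\chi(\alpha)+\chi(v)-\chi(\alpha+v)=-\int_0^\alpha\!\!\int_0^v\chi''(s+s')\,ds\,ds'.$$

The bounds on $\chi$ give $|B(v)|\le\min\{3\varepsilon,2|\alpha|,2|v|,2|\alpha v|/\varepsilon\}\le3[\alpha][v]/\varepsilon$. Since $\rho\le[a/\varepsilon]$, Lemma 5(ii) gives

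$$|y_e(v)|\le C\theta^2\max\{\rho,[v]\}\le C\kappa\sigma\,\Delta(v).$$

For small $\kappa$, the two estimates imply $|y|\le\min\{\varepsilon,\Delta/10\}$.

*Proof of (b).* Suppose $r_je^{s+iv}=1$ for some real $s\le y(v)$. Then $s>0$ and $\Delta(v)\le1-e^{-s}\le s\le\Delta(v)/10$. This is impossible since $\Delta>0$.

*Proof of (c) and (d).* For real $s$ with $|s|\le\Delta(v)/10$, Taylor's theorem and $\Delta\le2$ give

$$\Big|\frac{D_\lambda(iv)}{D_\lambda(s+iv)}\Big|^2=e^{2s}\prod_{j=1}^2\Big|1-\frac{(e^s-1)r_je^{iv}}{1-r_je^{iv}}\Big|^{-2}=1+sA(v)+O\Big(\frac{s^2}{\Delta(v)^2}\Big),$$

where $|A|\le C/\Delta$. The function $A$ is even because $D_\lambda(\bar u)=\overline{D_\lambda(u)}$. Take $s=y(v)$, and use $|u'|=1+O(\theta^2)$ and $\theta^2\le\kappa\sigma$. We obtain

$$\frac{|u'(v)|}{|D_\lambda(u(v))|^2}=\frac{1+y_o(v)A(v)+O(\kappa\sigma)}{|D_\lambda(iv)|^2},\qquad |y_oA|\le C\sqrt\kappa.$$

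For small $\kappa$ this gives (c). The term containing $y_oA$ is odd and integrates to zero. Parseval's identity gives $\frac1{2\pi}\int|D_\lambda(iv)|^{-2}dv=J$, so (d) also holds for small $\kappa$. ∎

From now on $\kappa$ is fixed as in Lemma 7.

### A.5 The generating function of the noise

**Lemma 8.** *The function $\Gamma(z):=\sum_k\Gamma_kz^k$ is rational. It has no pole in $|z|<1$ and no pole at $z=e^w$ for $w\in\Omega$. If $w\in\Omega$ and $F$ is a complex function with $|F(\lambda)|\le\sigma(\lambda)$ at all eigenvalues, then*

$$\big|{\rm tr}\big(F(W)\Gamma(e^w)\big)\big|\le Cp\,\mathcal E.$$

*Proof.* By Lemma 6 the $\Gamma_k$ are bounded, so the series converges for $|z|<1$. By (7), $\Gamma(z)=S(z)+\mathcal T_z\Gamma(z)$, where

$$S(z):=\Phi\Big(\sum_kz^k\bar e_k\bar e_k^\top\Big),\qquad \mathcal T_zX:=\Phi\Big(\sum_sz^sh_s(W)Xh_s(W)\Big).$$

Products of linearly recurrent sequences are linearly recurrent, so $S$ and $\mathcal T$ are rational in $z$. Since $\mathcal T_0=0$, so is $\Gamma=(I-\mathcal T)^{-1}S$.

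*Step 1: an integral formula.* Fix $w=\xi+i\varphi\in\Omega$ and $z=e^w$, and take $u$ from Lemma 7. Let $(b_s)$ and $(b'_s)$ be coordinates of $\bar e_s$ or $h_s(W)$ in an eigenbasis of $W$. Their transforms $\hat b(u)=\sum_sb_se^{su}$ and $\hat b'(u)=\sum_sb'_se^{su}$ extend meromorphically, with poles only at zeros of the $D_\lambda$. We claim that the rational function $\sum_sb_sb'_sz^s$ is finite at $e^w$, with value

$$\frac1{2\pi i}\int_{-\pi}^\pi\hat b(u(v))\,\hat b'(u(\varphi-v))\,u'(v)\,dv.\tag{12}$$

To see this, replace $u$ by $u-T$ and $w$ by $w-2T$. For large $T$ the identity follows from (a) by termwise integration. By (b), the integral is analytic in $T$ in a neighborhood of $[0,\infty)$. The other side is meromorphic in $T$, so the identity extends to $T=0$. In particular, $S$ and $\mathcal T$ have no pole at $z$.

*Step 2: factorization.* Let $U(v)$ be the function $\lambda\mapsto1/D_\lambda(u(v))$ applied to $W$. Take independent copies $N^{(0)},N^{(1)},\dots$ of $N$, and define

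$$\psi_0(v_0):=\omega N^{(0)}U(v_0)\big(e^{-u(v_0)}e_0-\beta e_{-1}\big),$$

$$\psi_n(v_0,\dots,v_n):=\omega N^{(n)}U(v_n)\,\psi_{n-1}(v_0,\dots,v_{n-1}).$$

Repeated use of (12) gives

$$\mathcal T_z^nS(z)=\mathbb E\int\psi_n(v_0,\dots,v_n)\,\psi_n(\varphi-v_0,\dots,\varphi-v_n)^\top\prod_{j=0}^n\frac{u'(v_j)\,dv_j}{2\pi i}.$$

Write $\|\psi\|_*^2:=\mathbb E\int\|\psi\|^2\prod_j\frac{|u'(v_j)|\,dv_j}{2\pi}$. By (a), the measure $|u'(v)|\,dv$ on the circle is invariant under $v\mapsto\varphi-v$. The Cauchy–Schwarz inequality therefore gives

$$\big|{\rm tr}\big(F(W)\,\mathcal T_z^nS(z)\big)\big|\le\|\sigma(W)^{1/2}\psi_n\|_*^2.\tag{13}$$

*Step 3: summation.* Average over $N^{(n+1)}$ using $\mathbb EN^2=(W-W^2)/\tau$, and then integrate over $v_{n+1}$. By (d), (10) and $(1-\sigma)(1+\sigma/2)\le1-\sigma/2$,

$$\|\psi_{n+1}\|_*^2\le\|\psi_n\|_*^2-\tfrac12\|\sigma(W)^{1/2}\psi_n\|_*^2.\tag{14}$$

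The same factorization, started from the two factors of any rank-one matrix $X$, gives $\|\mathcal T_z^nX\|\le(1-\delta/2)^n\|X\|$. Hence $\mathcal T_z$ has spectral radius less than one. So $\Gamma$ has no pole at $z$, and $\Gamma(z)=\sum_n\mathcal T_z^nS(z)$. Summing (13) and telescoping (14) gives

$$\big|{\rm tr}\big(F(W)\Gamma(z)\big)\big|\le2\|\psi_0\|_*^2.$$

Finally, let $x,x'$ be the coordinates of $e_0,e_{-1}$ along an eigenvector. Since $|y|\le\varepsilon$, we have $|e^{-u(v)}-e^{-iv}|\le2\varepsilon$. By (c), Parseval's identity, Lemma 5(i) and (10), this eigenvector contributes to $\|\psi_0\|_*^2$ at most

$$C\,\frac{\omega^2\lambda(1-\lambda)}\tau\int_{-\pi}^\pi\frac{|e^{-iv}x-\beta x'|^2+\varepsilon^2x^2}{|D_\lambda(iv)|^2}\,\frac{dv}{2\pi}\le Cp\big(L(x,x')+\varepsilon^2x^2\big).$$

By (11), $\|\psi_0\|_*^2\le Cp\,\mathcal E$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 2

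### B.1 The sampling error

For $|{\rm Re}\,w|<\gamma$ define

$$P_\lambda(w):=\sum_{s\in\mathbb Z}\gamma e^{-\gamma|s|}e^{sw}=\frac{\gamma\sinh\gamma}{2\sinh\frac{\gamma+w}2\,\sinh\frac{\gamma-w}2},$$

and extend it by the last expression. For $w=\xi+i\varphi\in\Omega$, (10) gives $0\le\xi\le2\kappa\gamma+\theta|\varphi|\le(\gamma+|\varphi|)/4$. Hence $|\gamma\pm w|\ge c(\gamma+|\varphi|)$. Also $|\sinh\zeta|\ge\frac2\pi|\zeta|$ when $|{\rm Im}\,\zeta|\le\pi/2$. Using $\gamma\le\varepsilon$, we conclude that

$$|P_\lambda(w)|\le\frac{C\gamma^2}{(\gamma+|\varphi|)^2}\le\frac{C\varepsilon^2}{(\varepsilon+|\varphi|)^2}\qquad(w\in\Omega).\tag{15}$$

Apply (7), Lemma 5(iii) and (10). Since $\Gamma_j\succeq0$, we may add the terms with $j\ge k$:

$$V_k\le\frac C{\varepsilon\omega\delta}\sum_{j\ge0}{\rm tr}\Big(\big(\sigma\gamma e^{-\gamma|k-j|}\big)(W)\,\Gamma_j\Big)=\frac C{\varepsilon\omega\delta}\cdot\frac1{2\pi i}\int_{-i\pi}^{i\pi}{\rm tr}\big(\sigma(W)P_W(w)\Gamma(e^w)\big)e^{-kw}\,dw.$$

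Here $P_W(w)$ is $\lambda\mapsto P_\lambda(w)$ applied to $W$. Termwise integration is valid because $\Gamma$ has no pole in the closed unit disc.

The integrand is $2\pi i$-periodic and has no pole in $\Omega$. We may therefore move the path to $w=\xi_*(\varphi)+i\varphi$. Lemma 8 and (15) give

$$V_k\le\frac{Cp\mathcal E}{\varepsilon\omega\delta}\int_{-\pi}^\pi\frac{\varepsilon^2e^{-k\xi_*(\varphi)}}{(\varepsilon+|\varphi|)^2}\,d\varphi\le\frac{Cp\mathcal E}{\varepsilon\omega\delta}\cdot\frac{e^{-\theta^2\rho k}}{\theta k}+\frac{Cp\mathcal E}{\omega\delta}\,e^{-\theta^2\varepsilon k}.$$

Call the two terms $X_1$ and $X_2$. Lemma 6 gives $V_k\le X_3:=32p\mathcal E/\omega$. Thus $V_k\le X_1+\min\{X_2,X_3\}\le X_1+\sqrt{X_2X_3}$, and

$$\sqrt{X_2X_3}\le\frac{Cp\mathcal E}{\omega\sqrt\delta}\,e^{-\theta^2\varepsilon k/2}\le\frac{Cp\mathcal E}{\omega\sqrt\delta}\cdot\frac{e^{-\theta^2\varepsilon k/4}}{\theta^2\varepsilon k}.$$

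Since $\theta^2=\kappa\delta$ and $\rho\le\varepsilon$,

$$V_k\le\frac{Cp\,\mathcal E}{\omega\varepsilon\delta^{3/2}}\cdot\frac{e^{-c\delta\rho k}}k.\tag{16}$$

Substituting $p=\omega/(2\tau\varepsilon)$ proves (6).

### B.2 The expected iterate

We have $\bar e_k=m_k(W)e_0+\beta h_k(W)(x_0-x_{-1})$. By Lemma 5 and (10),

$$\lambda m_k^2\le C\lambda\big(e^{-\omega\lambda k/(2\varepsilon)}+e^{-\delta\varepsilon k/2}\big)\le\frac{C\varepsilon}{\omega k}e^{-\rho k/4}+C\lambda e^{-\delta\varepsilon k/2},$$

$$\beta^2\lambda h_k^2\le\frac{C\beta}{\omega\varepsilon}\,\gamma e^{-\gamma k}\le\frac{C\beta}{\omega\varepsilon k}e^{-\delta\rho k/4}.$$

Therefore

$$f(\mathbb Ex_k)\le C\,\frac{\varepsilon^2\|e_0\|^2+\beta\|x_0-x_{-1}\|^2}{\omega\varepsilon k}\,e^{-\delta\rho k/4}+Cf(x_0)e^{-\delta\varepsilon k/2}.\tag{17}$$

We also have $\omega f(x_0)\le4\mathcal E$. This is immediate for $\beta\ge1/2$, and otherwise it follows from $\omega f(x_0)\le\|e_0\|^2$. So the last term of (17) is at most $C\mathcal Ee^{-\delta\rho k/4}/(\omega\varepsilon\delta k)$. Together with (16) and $p<1$, this proves the first bound in (5).

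If $\delta\rho k\le1$, the second bound in (5) follows from Lemma 6. Otherwise it follows from the first bound, using $\|e_k\|^2\le2f(x_k)/\lambda_{\min}^+$ and $\omega\lambda_{\min}^+\ge\varepsilon\rho$. This proves Theorem 1. ∎

### B.3 Proof of Corollary 2

Let $n:=\min\{k,\lceil1/(1-q)\rceil\}$ and $j:=k-n$. Condition on $(x_{j-1},x_j)$ and apply (5) to the remaining $n$ steps. The point $x_*$ is unchanged because $e_j\in{\rm Range}(W)$. The new value of $\mathcal E$ is at most $5(\|e_j\|^2+\|e_{j-1}\|^2)$, whose expectation is at most $10Kq^{k-n-1}$. Finally, $q^{-n-1}\le C$ for $q\ge1/2$, and $1/n\le1/k+1-q$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 4

Part (ii) of Theorem 3 follows from (6), (17) and $f(x_0)\le\frac12\|e_0\|^2$.

For part (i), note that any finitely supported random orthogonal projector $Z$ arises in (1): take $\mathbf A=I$, $b=0$ and $\mathbf S=Z$.

If $\omega\ge2(1+\beta)$, take $d=1$ and $Z=1$. Then $r_1\le-1<r_2\le0$, and

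$$m_k=\frac{r_1^{k+1}(1-r_2)-r_2^{k+1}(1-r_1)}{r_1-r_2}$$

stays away from zero for large $k$. Hence $kR_k\to\infty$. From now on let $\omega<2(1+\beta)$.

### C.1 A slow direction

Fix an integer $M\ge1$ and put $\lambda^{(k)}:=M\varepsilon/(2\omega k)$. At this eigenvalue, as $k\to\infty$,

$$r_2\to\beta,\qquad r_1=1-\frac{M+o(1)}{2k},\qquad J\sim\frac{k}{M\varepsilon^2}.$$

If $s/k\to t>0$, it follows that $h_s\to e^{-Mt/2}/\varepsilon$ and $m_s\to e^{-Mt/2}$.

First take $M=d=1$, with $Z=1$ with probability $\lambda^{(k)}$ and $Z=0$ otherwise. Jensen's inequality gives $2R_k\ge\lambda^{(k)}m_k^2$. Hence

$$\liminf_kkR_k\ge c\,\varepsilon/\omega.\tag{18}$$

For general $M$, let $\mu_k(s):=h_s^2/J$, evaluated at $\lambda^{(k)}$. This is a probability distribution on the nonnegative integers, and $k\mu_k(s)\to Me^{-Mt}$ when $s/k\to t>0$. For fixed $j$, write $k\mu_k^{*M}(k-j)$ as a Riemann sum over the simplex. Fatou's lemma and Stirling's bound give

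$$\liminf_kk\,\mu_k^{*M}(k-j)\ge\frac{M^Me^{-M}}{(M-1)!}\ge\frac{\sqrt M}e.$$

A second use of Fatou's lemma gives, for any fixed probability distribution $\mu'$ on the nonnegative integers,

$$\liminf_kk\,(\mu'*\mu_k^{*M})(k)\ge\sqrt M/e.\tag{19}$$

### C.2 A chain of subspaces

Let $M\ge1$ be any integer with $p\ge1-1/M$. We pass the error through $M$ slow subspaces, which concentrates its arrival time near $k$. It then passes through $M-1$ fast subspaces, each of which adds to the loss at about that time.

*Construction.* Fix $n$ and let $u_1,\dots,u_n$ be the standard basis of $\mathbb R^n$. The space is the orthogonal sum of the levels $(\mathbb R^n)^{\otimes l}$ for $0\le l\le2M$. Let $\Pi_l$ be the projector onto level $l$. For $0\le l<2M$, with probability $\pi_l$ let $Z$ be the projector onto

$$\Big\{\eta_l\,x\pm\sqrt{1-\eta_l^2}\;x\otimes u_i\ :\ x\text{ in level }l\Big\}.$$

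The sign and the index $i$ are independent and uniform. With the remaining probability, $Z=0$.

Take $\pi_0=\eta_0^2=\frac12$, and $\eta_l^2=1/(2M)$ for $l\ge1$. Take $\pi_l=2M\lambda^{(k)}$ for $1\le l\le M$, and $\pi_l=1/(4M)$ for $M<l<2M$. For large $k$ these probabilities sum to less than one. Let $e_{-1}=e_0$ be a unit vector in level $0$.

The off-diagonal blocks of $Z$ average to zero. So $W$ is a positive multiple of the identity on each level, and the reformulation is exact. On level $l<2M$ its eigenvalue is $\lambda_l+O(1/n)$, where $\lambda_l:=\pi_l\eta_l^2$.

*Transfer between levels.* Keeping only the variance due to the random sign, we have for every vector $x$

$$\mathbb E\|\Pi_{l+1}Nx\|^2\ge\frac{\lambda_l(1-\eta_l^2)}\tau\,\|\Pi_lx\|^2.$$

Insert this in (7), level by level. On level $0$ use $\mathbb E\|\Pi_0e_j\|^2\ge\|\Pi_0\bar e_j\|^2$. For fixed $k$, the resulting lower bound on the loss is a polynomial in the eigenvalues of $W$, so we may let $n\to\infty$. This gives

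$$2R_k\ge\sum_{l=M}^{2M-1}G_l(k),$$

where

$$G_0(j):=\lambda_0m_j(\lambda_0)^2,\qquad G_{l+1}(j):=(1-\eta_l^2)\frac{\omega^2\lambda_{l+1}}\tau\sum_{s\le j}h_s(\lambda_{l+1})^2\,G_l(j-s).$$

*The mass of $G_l$.* By Lemma 5(i), $\omega^2\lambda J/\tau=p/g\ge p$. Since $\lambda_0=1/4$, the same lemma gives

$$\sum_jG_0(j)\ge\frac{\varepsilon^2+\beta\omega/4}{2\varepsilon\omega}.$$

For $M\le l<2M$, the sequence $G_l$ is a multiple of $\mu_l'*\mu_k^{*M}$, where $\mu_l'$ is a probability distribution independent of $k$. The multiple is at least

$$\frac{\varepsilon^2+\beta\omega/4}{2\varepsilon\omega}\cdot\frac p2\cdot\Big(p\Big(1-\frac1{2M}\Big)\Big)^{l-1}\ge\frac c\tau\Big(1+\frac{\omega\beta}{\varepsilon^2}\Big).$$

Indeed, the last power equals $1$ if $M=1$, and it is at least $(1-1/M)^{4(M-1)}\ge e^{-4}$ otherwise. Applying (19) to each of the $M$ terms gives

$$\liminf_kkR_k\ge\frac{cM^{3/2}}\tau\Big(1+\frac{\omega\beta}{\varepsilon^2}\Big).$$

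If $p\ge1$, then $M$ is arbitrary and $kR_k\to\infty$. If $p<1$, take $M=\lfloor1/(1-p)\rfloor\ge1/(2(1-p))$ and combine with (18). This proves Theorem 3. ∎

### C.3 Proof of Corollary 4

By Theorem 3(i), we may assume $p<1$ and $\omega<4$. Then

$$\liminf_kkR_k\ge c\,\Big(\frac\varepsilon\omega+\frac{\omega\beta}{\tau\varepsilon^2}\Big).$$

If $\beta\le1/2$, the first term is at least $1/8$. If $\beta>1/2$, the square of the first term times the second equals $\beta/(\tau\omega)\ge1/(8\tau)$, so one of the two terms is at least $\frac12\tau^{-1/3}$.

For $\omega=1$ and $\varepsilon=\tau^{-1/3}$ we have $\delta=1/2$ and $\Lambda(\delta)\le C\tau^{-1/3}$. Theorem 3(ii) completes the proof. ∎
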